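# The Exact Mean Square Stabilization Limit over Acknowledged Exponential-Server Paths with Finite or Empty Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled over parallel paths. Each path is a single server with exponential service times, and deliveries are acknowledged at once. A packet carries finitely many bits, possibly none, and its sending time may also carry information. For any stabilizable plant with bounded initial state and disturbance, we give a closed-form necessary and sufficient condition for exponential mean square stabilization up to the disturbance level. The analogous condition for the $p$-th moment is necessary for every $p>0$. It is sufficient if $p\le3$, if every packet carries at least one bit, or if all unstable eigenvalues have the same real part. In particular, empty packets stabilize the $p$-th moment of a scalar plant with pole $A\ge0$ if and only if $A<\bar r(1+p)^{-1-1/p}$, where $\bar r$ is the total service rate. The necessity holds even if packets can be removed from the network, while the stabilizing strategy never removes one.

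## I. Introduction

A software defined network (SDN) can assign several paths to one control loop and discard packets that have become obsolete. Tan, Wong and Zhang [1] studied such a loop when each control value is copied to all paths and applied at a fixed deadline; see also [2]. For a scalar plant with pole $A$ and exponential delays of total rate $\bar r$, their strategy achieves mean square stabilization at every sampling period if $\bar r>2A$, and only at short periods otherwise. They asked for other event-driven strategies and for results on general vector plants.

In [1], a packet carries a real number and its delay does not depend on the load. In this paper, each path is the single server that motivates the exponential law, packets are finite, and the actuator may decode. We ask which plants can then be stabilized by any strategy whatsoever.

Data rate theorems answer this kind of question for bit pipes [3], [4]. For randomly varying rates, [5] gives an exact condition for scalar plants and separate necessary and sufficient conditions for vector plants. These results do not apply here, because an event-driven sender also conveys information by its timing [6]. A server of rate $r$ carries $r/e$ nats per unit time even when its packets are empty [7]. The closest earlier work is by Khojasteh, Franceschetti and Ranade [8]. They showed that $r/e$ is essentially the threshold for convergence in probability of an undisturbed scalar plant over one such server. They left open the combination of timing and payload, vector plants, and disturbances.

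Moment stability is more demanding, and Sahai and Mitter [9] characterized it through anytime capacity. Sahai's uncertainty-focusing bound [10] limits that capacity. He showed that it is attained for erasure channels and for channels with positive zero-error feedback capacity. A queue used for timing is of neither type. Its block error exponents were studied by Arikan [11], and coincide at high rates with those of the Poisson channel [12].

We determine the exact mean square limit for vector plants, any number of paths, any packet sizes and bounded disturbances. For scalar plants we determine it for every moment. Unlike the encoder of [8], ours uses acknowledgments to choose sending times.

The main tool is a timing code whose estimate never exceeds the transmitted number. This one-sidedness lets the code work without withdrawing packets. It also lets the actuator combine several paths by taking a maximum, and repair old errors without erasing correct data. The code is a tilted form of posterior matching [13], and its analysis and the converse adapt Arikan's guessing inequalities [14]. The labels used below follow Sahai's punctuation [10], and their repair follows the rewinding idea of interactive coding [15]. Adaptive sharing of a channel among modes appears in [16].

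*Notation:* $\|\cdot\|$ is the maximum norm, $y^+=\max(y,0)$, and $\mathbf E$, $\mathbf P$ denote expectation and probability. An eigenvalue is called unstable if its real part is nonnegative. The positive constants $C,c$ may change from line to line but never depend on time.

## II. Problem Formulation

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad \|x(0)\|\le\Omega,\quad\|w(t)\|\le\sigma, \tag{1}$$
where the bounds $\Omega>0$ and $\sigma\ge0$ are known and $w$ is an unknown measurable function.

The decision-maker observes $x$ and is connected to the actuator by $m$ paths. Path $i$ is a first-come first-served queue with independent exponential service times of rate $r_i>0$. Its packets carry $b_i\in\{0,1,2,\dots\}$ bits. Equivalently, the paths have independent Poisson clocks, and the packet in service departs at the next tick. Put $\bar r=\sum_i r_i$.

The *record* lists the times, paths and payloads of past departures. The actuator sees only the record. The decision-maker also sees it, through instantaneous acknowledgments. A *strategy* has two parts:

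- The decision-maker inserts or removes packets as a measurable causal function of the state and the record. Thus, for given $x(0)$ and $w$, whether a path is busy and which payload is in service are predictable functions of the record.
- The actuator chooses $u$ as a measurable causal function of the record.

**Definition 1.** Let $p>0$. System (1) is *$p$-th moment stabilizable* if for all $\Omega,\sigma$ there are a strategy and constants $C,c$ such that
$$\mathbf E\|x(t)\|^p\le C(e^{-ct}+\sigma^p),\qquad t\ge0, \tag{2}$$
for all admissible $x(0)$ and $w$. The case $p=2$ is mean square stabilization.

We assume throughout:

*H1) $(A,B)$ is stabilizable and $A$ is not Hurwitz.*

Let $a_1>\dots>a_J\ge0$ be the distinct real parts of the unstable eigenvalues, with total algebraic multiplicities $n_1,\dots,n_J$. Choose real coordinates in which $A=\mathrm{diag}(A_0,A_1,\dots,A_J)$, where $A_0$ is Hurwitz and the eigenvalues of $A_j$ have real part $a_j$. Define
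$$s_j=\frac{p}{n_1+\dots+n_j},\qquad \Lambda_j=s_j\sum_{l\le j}n_la_l .$$

*Problem I:* Design the two parts of the strategy jointly, and find necessary and sufficient stabilization conditions.

*Problem II:* Find the critical total service rate as a function of the packet size.

## III. Main Results

### A. Event-driven Strategy

For $s>0$ define
$$\phi_b(s)=\max_{0\le q\le1}\big(q-q^{1+s}2^{-bs}\big),\qquad \Phi(s)=\sum_{i=1}^m r_i\,\phi_{b_i}(s).$$
The maximizer is $q=\min\{1,2^b(1+s)^{-1/s}\}$. With $\rho=(q2^{-b})^s$ we have
$$\phi_b(s)=q(1-\rho),\qquad \rho\le\frac1{1+s},\ \text{ with equality if }q<1. \tag{3}$$
Explicitly,
$$\phi_b(s)=\begin{cases}2^b\,s\,(1+s)^{-1-1/s},&2^{bs}<1+s,\\ 1-2^{-bs},&\text{otherwise.}\end{cases}$$
The function $\phi_0$ is the one behind the block exponents in [11], [12].

**Lemma 1.** *The function $\phi_b$ is increasing, concave and smaller than $1$. Moreover $\phi_0(3)<1/2$.*

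*Proof:* The derivative is $q\rho\ln(2^b/q)$, which is positive and continuous. It equals $2^{-bs}b\ln2$ when $q=1$, and $2^b(1+s)^{-1-1/s}s^{-1}\ln(1+s)$ when $q<1$. Both expressions decrease in $s$. Finally, (3) gives $\phi_b<1$, and $\phi_0(3)=3\cdot4^{-4/3}<1/2$. ∎

The protocols below keep at most one packet in each path and never remove it. They may start at any stopping time, with each path idle or busy. Their bounds hold conditionally on the past and uniformly in the data sent.

**Lemma 2.** *Consider one path with parameters $r,b$, and fix $s,L>0$. There is a protocol of duration $L$, called a round, in which the decision-maker enters $\xi,\xi'\in[0,1)$ and the actuator obtains $\hat\xi\in[0,\xi]$ and $\hat\xi'\in[0,\xi']$ with*
$$\mathbf E\big[(\xi-\hat\xi)^s(\xi'-\hat\xi')^s\big]\le\frac{e^{-r\phi_b(s)L}}{1-\phi_b(s)}. \tag{4}$$

*Proof:* Write $\phi=\phi_b(s)$ and $\lambda=r/(1+s)$. Initially $\hat\xi=\hat\xi'=0$. If the path is idle, the decision-maker inserts a dummy packet. The first departure occurs after an exponential time $\tau_0$ and is discarded. Both sides now know that the path is empty; we call this step *flushing*. From this moment, let $N_t$ be the number of departures and $S_t$ the busy time during $t$ time units.

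The payloads carry the successive binary digits of $\xi'$, and $\hat\xi'$ is formed from the digits received. Hence $0\le\xi'-\hat\xi'\le2^{-bN_t}$.

The sending times carry $\xi$. Both sides keep a positive nonincreasing function $g$ on $[\hat\xi,1]$, with integral $G$. Initially $g\equiv1$. Let $g_0,G_0$ be their values just after a departure, and let $v$ be the time elapsed since then. Define $\vartheta(v)$ by
$$\int_{\hat\xi}^{\vartheta(v)}g_0(z)\,dz=(1-q)G_0e^{-\lambda qv},$$
and put
$$v(z)=\inf\{v\ge0:\vartheta(v)\le z\},\qquad g(z)=g_0(z)e^{-\lambda(v-v(z))^+}.$$
The decision-maker sends the next packet at $v=v(\xi)$. When it departs, both sides replace $\hat\xi$ by the current value of $\vartheta$ and restrict $g$ to the new interval.

The threshold $\vartheta$ is continuous and nonincreasing. Therefore $\hat\xi\le\xi$ at all times. Also $v(z)$ is nonincreasing in $z$, so $g$ remains nonincreasing.

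Between departures, $g=g_0$ below the threshold, and so
$$\frac{dG}{dv}=-\lambda\big(G-(1-q)G_0e^{-\lambda qv}\big).$$
The solution is $G=G_0e^{-\lambda qv}$. Thus the part above the threshold always has mass $qG$, and each departure multiplies $G$ by $q$. It follows that
$$G=q^{N_t}e^{-\lambda qt},\qquad g(\xi)=e^{-\lambda S_t}.$$
Monotonicity of $g$ gives $\xi-\hat\xi\le G/g(\xi)$. Hence
$$(\xi-\hat\xi)^s(\xi'-\hat\xi')^s\le\rho^{N_t}e^{s\lambda(S_t-qt)}=e^{-r\phi t}\,\rho^{N_t}e^{(1-\rho)rS_t}.$$
The equality follows from (3) if $q<1$, and from $S_t=t$ if $q=1$.

The counting process $N_t$ has compensator $rS_t$, so $\rho^{N_t}e^{(1-\rho)rS_t}$ is its exponential martingale and has mean one. The left side of (4) is therefore at most
$$\mathbf Ee^{-r\phi(L-\tau_0)^+}\le e^{-r\phi L}\,\mathbf Ee^{r\phi\tau_0}=\frac{e^{-r\phi L}}{1-\phi}.\qquad∎$$

The actuator does not know how many digits of its estimates are right, but the decision-maker does. The next lemma merges all paths into one stream and collects this missing knowledge in a short label.

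**Lemma 3.** *Fix $0<s_-\le s_+$ and $\varepsilon>0$. There is $c_0$ such that, for all large $T$, there are a set $\Pi$ of at most $T^{c_0}$ labels and, for each $s\in[s_-,s_+]$, a protocol of duration $T$, called a block, with the following properties. The decision-maker enters a bit sequence and an integer header $0\le h<H=2^{\lfloor\sqrt T\rfloor}$, and holds a label $\pi\in\Pi$ at the end.*

*1) A fixed rule maps $s$, the record of the block and any label to a bit string of length at most $c_0T$. For the true label $\pi$, this string is a prefix of the sequence, and its length $Y$ satisfies*
$$\mathbf E\,2^{-sY}\le e^{-(\Phi(s)-\varepsilon)T}.$$

*2) Without knowing the label, the actuator obtains an integer $\hat h\in[0,h]$ with*
$$\mathbf P(\hat h\ne h)\le e^{-(\Phi(s)-\varepsilon)T}.$$

*Proof:* See Appendix A. ∎

One way to deliver a label is to send it without error in a random time. Put
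$$r^\circ=\sum_{i:\,b_i\ge1}r_i+\frac12\sum_{i:\,b_i=0}r_i .$$

**Lemma 4.** *For $0<\theta<r^\circ$ there is $C_\theta$ such that a word of any agreed length $l$ can be delivered without error in a time $\tau$, known to both sides when it is reached, with $\mathbf Ee^{\theta\tau}\le C_\theta^{\,l+1}$.*

*Proof:* Write $\theta=\sum_i\theta_i$, where $0<\theta_i<r_i$ if $b_i\ge1$ and $0<\theta_i<r_i/2$ if $b_i=0$. Put $\mu_i=r_i/(r_i-\theta_i)$. Each path is flushed, at the cost of a factor $\mu_i$, and then sends the whole word bit by bit. If $b_i\ge1$, each bit goes in a payload and costs another factor $\mu_i$.

If $b_i=0$, each bit is sent by attempts that alternately favor the values $0$ and $1$. The packet is inserted at once if the bit has the favored value, and after a fixed wait $D$ otherwise. The attempt ends when the packet departs. A departure before $D$ proves that the bit has the favored value; otherwise a new attempt begins.

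Two consecutive failed attempts contribute the factor
$$\mu_ie^{\theta_iD}\cdot\mu_ie^{-(r_i-\theta_i)D}$$
to the exponential moment of the total time. This factor is below one for large $D$. Summing a geometric series shows that each bit costs a bounded factor.

The completion times $\tau_i$ of the paths are independent. Stop at $\tau=\min_i\tau_i$ and use $e^{\theta\tau}\le\prod_ie^{\theta_i\tau_i}$. ∎

### B. Stabilization Conditions

The criterion is
$$\Lambda_j<\Phi(s_j),\qquad j=1,\dots,J. \tag{5}$$

**Theorem 1.** *Assume H1) and let $p>0$. For every strategy and every $j$, with $w=0$,*
$$\sup_{\|x(0)\|\le\Omega}\mathbf E\|x(t)\|^p\ge c\,(1+t)^{-s_j}e^{(\Lambda_j-\Phi(s_j))t}-e^{-pt}. \tag{6}$$
*Hence (5) is necessary for $p$-th moment stabilizability. If $\Lambda_j>\Phi(s_j)$ for some $j$, no strategy keeps this supremum bounded.*

*Proof:* We use the likelihood formula for point processes [17]. If finitely many types of points have bounded predictable intensities $\lambda_\nu(\cdot)$, their law on $[0,t]$ has the density
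$$\prod_{\text{points }(\tau,\nu)}\frac{\lambda_\nu(\tau)}{\beta_\nu}\ \exp\int_0^t\sum_\nu\big(\beta_\nu-\lambda_\nu(\tau)\big)\,d\tau$$
with respect to independent Poisson processes of rates $\beta_\nu>0$.

Put $s=s_j$, $\alpha=1/(1+s)$ and $k=n_1+\dots+n_j$. Let $q_i,\rho_i$ be as in (3) for path $i$. Let $\mathbf Q$ be the law under which each payload value on path $i$ departs at the constant rate $2^{-b_i}r_i\rho_iq_i$.

Fix $x(0)$. Let $\mathcal L$ be the density of the true record with respect to $\mathbf Q$, and let $\mathcal L'$ be the density obtained when each $r_i$ is replaced by $\rho_ir_i$. Both vanish unless every departure matches the packet in service. A matching departure on path $i$ contributes $(2^{b_i}/q_i)^{1+s}$ to $\mathcal L$ and $2^{b_i}/q_i$ to $\mathcal L'$. If $S_i\le t$ denotes the busy time of path $i$, then
$$\mathcal L^\alpha=\mathcal L'\exp\sum_ir_i\big[-(1-\alpha)\rho_iq_it+(\rho_i-\alpha)S_i\big]\ge\mathcal L'e^{-\alpha\Phi(s)t}.$$
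For the inequality, $\rho_i\le\alpha$ allows us to replace $S_i$ by $t$, and (3) gives $(1-\alpha)\rho_iq_i+\alpha-\rho_i=\alpha\phi_{b_i}(s)$. Consequently $\mathbf E_{\mathbf Q}\mathcal L^\alpha\ge e^{-\alpha\Phi(s)t}$.

Now draw $x(0)$ uniformly from the cube of radius $\Omega$ in the coordinates of $A_1,\dots,A_j$, with the other coordinates zero. Let $z\in\mathbb R^k$ be the corresponding part of $x(t)$, and put $\psi=\max(\|z\|,e^{-t})^p$. Hölder's inequality applied to $\mathcal L^\alpha=(\mathcal L\psi)^\alpha\psi^{-\alpha}$, with the average over $x(0)$ included, gives
$$e^{-\Phi(s)t}\le\mathbf E\psi\cdot\big(\mathbf E_{\mathbf Q}\psi^{-1/s}\big)^s. \tag{7}$$

Under $\mathbf Q$, the record is independent of $x(0)$. Given the record, the input is fixed. Thus $z$ is uniform on a set with the volume of a cube of radius $R=\Omega e^{\Lambda_jt/p}$. The mean of $\psi^{-1/s}=\max(\|z\|,e^{-t})^{-k}$ is largest when this set is the centered cube. Therefore
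$$\mathbf E_{\mathbf Q}\psi^{-1/s}\le R^{-k}\big(1+k\,(\ln(Re^t))^+\big)\le C(1+t)e^{-\Lambda_jt/s}.$$
Substituting in (7) and using $\psi\le\|x(t)\|^p+e^{-pt}$ proves (6). If $\Lambda_j\ge\Phi(s_j)$, then (6) contradicts (2) with $\sigma=0$. ∎

For sufficiency we assume:

*H2) At least one of the following holds: (a) $p\le3$; (b) $b_i\ge1$ for all $i$; (c) $J=1$.*

**Theorem 2.** *Under H1) and H2), system (1) is $p$-th moment stabilizable if and only if (5) holds. When it holds, there is a stabilizing strategy that keeps at most one packet in each path and never removes a packet. In particular, under H1) alone, (5) with $p=2$ is necessary and sufficient for mean square stabilization.*

*Proof:* Necessity is Theorem 1. For sufficiency, see Appendix B. ∎

**Remark 1.** Under H2), removing expired packets does not enlarge the set of stabilizable plants. If $b_i\ge2$, then $q=1$ for every $s$, so the path can be kept busy and its timing adds nothing to $\Phi$. If $b_i=1$, timing adds to $\Phi(s)$ exactly when $s<1$.

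**Remark 2.** Case (c) goes beyond what Lemma 4 can deliver. For empty packets, that lemma reaches exponents only up to $\bar r/2$, whereas $\Phi(4)>0.53\,\bar r$ and $\Phi(s)\to\bar r$ as $s\to\infty$. In this case the labels are sent in headers, and the actuator is never certain that they are right.

### C. Service Rate Bound

**Theorem 3.** *Assume H1), and suppose that all paths carry $b$ bits per packet.*

*1) Under H2), system (1) is $p$-th moment stabilizable if and only if*
$$\bar r>\bar r^*=\max_{1\le j\le J}\frac{\Lambda_j}{\phi_b(s_j)}.$$
*As $b\to\infty$, $\bar r^*$ decreases to $pa_1$.*

*2) For a scalar plant with $b=0$ and any $p>0$,*
$$\bar r^*=(1+p)^{1+1/p}A.$$

*3) For a scalar plant and $p=2$, $\bar r^*=3\sqrt3\,A$ if $b=0$, and $\bar r^*=2A/(1-4^{-b})$ if $b\ge1$.*

*Proof:* Substitute $\Phi=\bar r\phi_b$ in Theorem 2. The limit follows because $\phi_b(s)$ increases to $1$ with $b$, and $\Lambda_j\le\Lambda_1=pa_1$. A scalar plant satisfies H2)(c), and the explicit formula for $\phi_b$ gives 2) and 3). ∎

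Thus the value $\bar r=2A$ found in [1] for one strategy is, on single-server paths, the limit of all strategies as packets grow. Dropping the payload entirely raises the critical mean square rate of a scalar plant only by the factor $3\sqrt3/2\approx2.6$. As $p\to0$, the bound in 2) tends to $eA$, in agreement with [8].

**Table I. Critical ratio $A/\bar r$ for a scalar plant**

| $p$ | $b=0$ | $b=1$ | $b=2$ | $b\to\infty$ |
|---|---|---|---|---|
| 1/2 | 0.2963 | 0.5926 | 1.0000 | 2.0000 |
| 1 | 0.2500 | 0.5000 | 0.7500 | 1.0000 |
| 2 | 0.1925 | 0.3750 | 0.4688 | 0.5000 |
| 4 | 0.1337 | 0.2344 | 0.2490 | 0.2500 |
| 8 | 0.0844 | 0.1245 | 0.1250 | 0.1250 |

## IV. Numerical Example

Take $A=0.25$, $B=1$ and $r_1=r_2=0.5$, as in [1], and let $p=2$. If both paths carry empty packets, the critical pole is $0.1925$, so every strategy fails. If the first path carries one bit and the second is unused, the critical pole is $0.1875$, and every strategy fails again. Adding empty packets on the second path raises the critical pole to
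$$\frac3{16}+\frac1{6\sqrt3}\approx0.2837,$$
and the plant becomes stabilizable.

Next take $A=\mathrm{diag}(0.18,a,a)$ with $0\le a<0.18$, $B=I$, $\bar r=1$ and empty packets. For $p=2$, condition (5) reads
$$0.18<3^{-3/2},\qquad 0.18+2a<(3/5)^{5/2}.$$
The first inequality holds, so the plant is mean square stabilizable exactly when $a$ is below $\frac12\big((3/5)^{5/2}-0.18\big)\approx0.0494$.

## V. Conclusion

We have found the exact mean square stabilization limit of a linear plant over acknowledged exponential-server paths, using both the payload and the timing of packets. For scalar plants, the limit is exact for every moment.

One case remains open. If $p>3$, some path carries empty packets and $J\ge2$, then (5) is necessary, but we have proved sufficiency only when also $pa_1<r^\circ$. Delayed acknowledgments and unbounded disturbances are not treated.

## Appendix A: Proof of Lemma 3

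The block consists of $N$ rounds of length $L=T/N$, run on all paths at once. The integer $N$ is chosen below, independently of $T$. Put $W=\lceil\bar rL/(s_-\ln2)\rceil$. Each path offers two *lanes*, one for $\xi$ and one for $\xi'$. There are $\mu=2m$ lanes in all.

*One round.* Each lane is given a list of $W$ bits, read as a binary fraction $\beta\in[0,1)$. It sends
$$\xi=\frac{2h+1+\beta}{2H}.$$
Let $\hat\xi$ be the estimate and put $\delta=2H(\xi-\hat\xi)$. The *count* $\nu$ of the lane is the largest integer in $\{1,\dots,W\}$ with $\delta\le2^{-\nu}$, or $0$ if there is none.

If $\nu\ge1$, then
$$\lfloor2^{\nu+1}H\xi\rfloor-\lfloor2^{\nu+1}H\hat\xi\rfloor\in\{0,1\}.$$
This carry bit, together with $\nu$ and $\hat\xi$, determines $\lfloor2^{\nu+1}H\xi\rfloor$ and hence the first $\nu$ bits of the list. We call these bits delivered. The label $\pi$ consists of all counts and carry bits of the block. Thus $|\Pi|\le(2W+2)^{\mu N}$, which is polynomial in $T$.

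If $\nu<W$, then $2^{-\nu}<2\delta$. For the two lanes of path $i$, we therefore have
$$2^{-s(\nu+\nu')}\le(4\delta\delta')^s+2^{-sW}.$$
By Lemma 2 and the choice of $W$, the conditional mean of this quantity is at most $C_1H^{2s}e^{-r_i\phi_{b_i}(s)L}$. Here $C_1$ depends only on $s_+$ and the $b_i$. Within a round, the paths are conditionally independent. So the sum $X$ of all counts in the block satisfies, for large $T$,
$$\mathbf E\,2^{-sX}\le(C_1H^{2s})^{mN}e^{-\Phi(s)T}\le e^{-(\Phi(s)-\varepsilon/2)T}. \tag{8}$$

*The header.* Let $\hat h$ be the maximum of $\lfloor H\hat\xi\rfloor$ over all lanes and rounds. Since $\hat\xi\le\xi$, we have $\hat h\le h$. A lane with positive count has $\delta\le1/2$, and so $\lfloor H\hat\xi\rfloor=h$. Therefore
$$\mathbf P(\hat h\ne h)\le\mathbf P(X=0)\le\mathbf E\,2^{-sX},$$
which proves 2).

*The lists.* Divide the sequence into segments of $W_0=\lceil\sqrt N\rceil W$ bits. Each round serves the first segment that is not fully delivered.

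- If at least $\mu W$ of its bits are undelivered, the first $\mu W$ of them are split into disjoint lists, one for each lane.
- Otherwise, every lane receives the first $W$ undelivered bits, padded with zeros if necessary.

The lists depend only on earlier counts. The label and the record thus determine all delivered bits and their positions. The output string consists of the completed segments. The same rule can be run with any label, and always gives length at most $\mu NW$.

In rounds of the first kind, each unit of count delivers a new bit. A round of the second kind that does not complete its segment delivers at least $1/\mu$ of its total count, and such rounds deliver fewer than $\mu W$ bits of one segment. The completing round has total count at most $\mu W$. Each segment therefore uses at most $W_0+\mu(\mu+1)W$ units of count. It follows that
$$X\le(Y/W_0+1)\big(W_0+\mu(\mu+1)W\big).$$
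Since $X\le\mu NW$, we obtain
$$Y\ge X-\big(\mu^2(\mu+1)+2\big)\sqrt N\,W.$$
For $L\ge1$, the subtracted term is at most $CT/\sqrt N$, with $C$ independent of $N$ and $T$. Choose $N$ so that $s_+C\ln2/\sqrt N\le\varepsilon/2$. Then (8) gives 1). ∎

## Appendix B: Proof of Theorem 2

Assume (5).

*Reduction to estimation.* Let
$$\chi(t)=e^{At}x(0)+\int_0^te^{A(t-\tau)}w(\tau)\,d\tau.$$
The difference $x-\chi$ depends only on past inputs, so both sides know it. In particular, the decision-maker knows $\chi$. Suppose that the actuator has an estimate $\hat\chi$ whose error $\tilde\chi=\chi-\hat\chi$ satisfies
$$\mathbf E\sup_{t\le\tau\le t+1}\|\tilde\chi(\tau)\|^p\le C(e^{-ct}+\sigma^p). \tag{9}$$
Choose $K$ with $A+BK$ Hurwitz, and apply $u=K(\hat\chi+x-\chi)$. Then $\dot x=(A+BK)x-BK\tilde\chi+w$, so
$$\|x(t)\|\le C\Big(e^{-ct}+\sigma+\sum_{0\le l\le t}e^{-c(t-l)}\sup_{[l,l+1]}\|\tilde\chi\|\Big).$$
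This gives (2), by Jensen's inequality for $p\ge1$ and by subadditivity for $p<1$. The zero estimate satisfies (9) for the stable component. It remains to estimate the components $\chi^1,\dots,\chi^J$.

*A reference estimator.* Fix a small $\varepsilon>0$, and choose $C_\varepsilon\ge1$ with $\|e^{A_jt}\|\le C_\varepsilon e^{(a_j+\varepsilon)t}$ for $j\ge1$. Divide time into cycles $[t_k,t_{k+1})$ of lengths $\Delta_k\ge T$, with $t_0=0$. Each cycle begins with a block from Lemma 3, where $s_-=s_J$ and $s_+=p$. Let $\mathcal F_k$ denote the history at $t_k$.

The reference estimator uses the true labels, so the decision-maker can always run it. At time $t_k$, it places $\chi^j(t_k)$ in a cube of radius $Z_k^j$. Initially the center is $0$ and $Z_0^j=\Omega$.

In each cycle one component $j$ is selected. The decision-maker enters the interleaved binary digits of the position of $\chi^j(t_k)$ in its cube. The $Y_k$ recovered bits identify a subcube of radius at most $2^{1-Y_k/n_j}Z_k^j$, and the center is moved to that of the subcube. All centers are then propagated by $e^{A_j\Delta_k}$.

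Put $Y_k^j=Y_k$ for the selected component and $Y_k^j=0$ for the others. The new cubes contain the components of $\chi(t_{k+1})$ if we set
$$Z_{k+1}^j=C_\varepsilon e^{(a_j+\varepsilon)\Delta_k}\big(2^{1-Y_k^j/n_j}Z_k^j+\sigma/\varepsilon\big). \tag{10}$$

Under H2)(a) or H2)(b), Lemma 1 gives $pa_1<\Phi(s_1)\le\Phi(p)<r^\circ$. The following two cases therefore cover H2).

### Case 1: $pa_1<r^\circ$

Let $\delta=\min_j(\Phi(s_j)-\Lambda_j)>0$. We first claim that if $y_j\ge0$, $\sum_jy_j=p$ and $s=\max_jy_j/n_j$, then
$$\sum_jy_ja_j\le\Phi(s)-\delta. \tag{11}$$
Note that $s_J\le s\le p$. If $s\ge s_1$, the left side is at most $pa_1=\Lambda_1$, and (11) follows because $\Phi$ increases. If $s_{j+1}\le s\le s_j$, the left side is at most
$$pa_{j+1}+s\sum_{l\le j}n_l(a_l-a_{j+1}).$$
This is affine in $s$, and equals $\Lambda_j$ at $s_j$ and $\Lambda_{j+1}$ at $s_{j+1}$. Concavity of $\Phi$ proves the claim.

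Choose $\varepsilon$ so that $(p+2)\varepsilon<\delta$ and $\theta:=p(a_1+\varepsilon)+\varepsilon<r^\circ$. Each block uses the header $0$ and is followed by its label, sent as in Lemma 4. Thus $\Delta_k=T+\tau_k$, and the actuator can run the reference estimator too. A label has $O(\log T)$ bits. Hence, conditionally on the history at the end of the block,
$$\mathbf Ee^{\theta\tau_k}\le T^{c_1}, \tag{12}$$
with $c_1$ independent of $T$.

Put $\Gamma_j=2C_\varepsilon e^{(a_j+\varepsilon)T}2^{-Y_k^j/n_j}$. Since $Y_k\le c_0T$, there is a deterministic $M\ge1$ with $|\ln\Gamma_j|\le M$. Let $\gamma=M^{-2}$ and define
$$V_k=\Big(\sum_j(Z_k^j)^\gamma\Big)^{p/\gamma},\qquad y_j=\frac{p\,(Z_k^j)^\gamma}{\sum_l(Z_k^l)^\gamma}.$$
In cycle $k$, select a component that maximizes $y_j/n_j$, and use this maximum as the parameter $s$ of the block.

Hoeffding's lemma for the probability vector $y/p$ gives
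$$\Big(\sum_j(\Gamma_jZ_k^j)^\gamma\Big)^{p/\gamma}\le V_k\exp\Big(\sum_jy_j\ln\Gamma_j+\frac p2\Big).$$
By Lemma 3 and (11),
$$\mathbf E\Big[\exp\sum_jy_j\ln\Gamma_j\,\Big|\,\mathcal F_k\Big]\le(2C_\varepsilon)^pe^{((p+1)\varepsilon-\delta)T}.$$

Equation (10) implies $Z_{k+1}^j\le e^{(a_1+\varepsilon)\tau_k}(\Gamma_jZ_k^j+C\sigma)$. For $v,v'\ge0$ we have $(v+v')^\gamma\le v^\gamma+v'^\gamma$ and $(v+v')^{p/\gamma}\le2v^{p/\gamma}+Cv'^{p/\gamma}$, where $C$ may depend on $T$. Combining these facts with (12) yields
$$\mathbf E[e^{\varepsilon\Delta_k}V_{k+1}\mid\mathcal F_k]\le2e^{p/2}(2C_\varepsilon)^pT^{c_1}e^{((p+2)\varepsilon-\delta)T}V_k+C\sigma^p.$$
Fix $T$ so large that the coefficient of $V_k$ is at most $1/2$.

During cycle $k$, the actuator propagates the centers it held at $t_k$. The $p$-th power of its error is then at most $Ce^{p(a_1+\varepsilon)\Delta_k}(V_k+\sigma^p)$. For a given $t$, put
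$$\alpha_k=\mathbf E\big[1_{\{t_k\le t+1\}}e^{\varepsilon t_k}V_k\big],\qquad\beta_k=\mathbf E\big[1_{\{t_k\le t+1\}}e^{\varepsilon t_k}\big].$$
If cycle $k$ meets $[t,t+1]$, then $t_k\le t+1$ and $t\le t_k+\Delta_k$. By (12), for the unstable components,
$$e^{\varepsilon t}\,\mathbf E\sup_{[t,t+1]}\|\tilde\chi\|^p\le C\sum_k(\alpha_k+\sigma^p\beta_k).$$
The drift inequality gives $\alpha_{k+1}\le\alpha_k/2+C\sigma^p\beta_k$. The times $t_k$ are at least $T$ apart, so only finitely many terms are nonzero and $\sum_k\beta_k\le Ce^{\varepsilon t}$. Hence $\sum_k\alpha_k\le2V_0+C\sigma^pe^{\varepsilon t}$, which proves (9).

### Case 2: $J=1$

Let $s=s_1$ and $t_k=kT$, and drop the component index. Since $pa_1<\Phi(s)$, we can choose $\varepsilon$ and an integer $\kappa\ge2$ such that
$$p(a_1+\varepsilon)<\omega\,(\Phi(s)-\varepsilon),\qquad\omega=\frac{\kappa-1}{\kappa+1}.$$
Put $\Gamma=C_\varepsilon e^{(a_1+\varepsilon)T}$ and $\varrho=e^{-(\Phi(s)-\varepsilon)T}$. For large $T$,
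$$2(4\Gamma)^p\varrho^{\,\omega}<1. \tag{13}$$
Lemma 3 and (10) give $\mathbf EZ_{k+1}^p\le(4\Gamma)^p\varrho\,\mathbf EZ_k^p+C\sigma^p$. Therefore
$$\mathbf EZ_k^p\le C(e^{-ck}+\sigma^p). \tag{14}$$

*Sending the labels.* The actuator keeps a tentative list of past labels, initially empty. Each header encodes a command: delete at most $\kappa^2$ entries from the end, then append at most $\kappa$ given labels. The number of commands is polynomial in $T$, so it is at most $H$ for large $T$. Number the commands $0,1,2,\dots$ in nondecreasing order of the number of deletions.

At time $t_{k+1}$, the actuator executes the command $\hat h$ and truncates its list to at most $k$ entries. The list is a function of the record, so the decision-maker knows it.

At time $t_k$, let $f_k$ be the length of the longest correct prefix of the list, and let $g_k$ be the number of entries after that prefix. The command in block $k$ is as follows.

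- If $g_k>\kappa^2$, delete $\kappa^2$ entries and append none.
- Otherwise, delete $g_k$ entries and append the next $\min(\kappa,k-f_k)$ true labels.

Since $\hat h\le h$, even a wrongly decoded command deletes at most $g_k$ entries. Thus $f_k$ never decreases.

Define the backlog $D_k=k-f_k+g_k/\kappa$, so that $D_0=0$. A correct header gives
$$D_{k+1}\le\max(D_k+1-\kappa,\,1),$$
and a wrong header gives $D_{k+1}\le D_k+2$.

For a given $k$, let $i\le k$ be the last index with $D_i\le1$. Suppose that $F$ of the headers in blocks $i,\dots,k-1$ are wrong. If $i<k$, then
$$1<D_k\le1+2F-(\kappa-1)(k-i-F).$$
Hence $F\ge\omega(k-i)$. For each fixed $i$, Lemma 3 and a union bound over sets of blocks give
$$\mathbf P\big(F\ge\omega(k-i)\mid\mathcal F_i\big)\le(2\varrho^{\,\omega})^{k-i}. \tag{15}$$

*The actuator's estimate.* At time $t_k$, the actuator reruns the reference recursion from time $0$ with its current list. It takes $Y=0$ for blocks whose label is missing. It then propagates the resulting center through cycle $k$.

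Since $f_k\ge f_i\ge i':=(i-1)^+$, this rerun agrees with the reference estimator at time $t_{i'}$. In every later step, whatever label is used, the center moves by at most the current radius before it is propagated. By (10), the maximum of the error, the radius and $\sigma/\varepsilon$ thus grows by a factor of at most $3\Gamma$ per step. The error during cycle $k$ is therefore at most
$$(3\Gamma)^{k-i+2}\,(Z_{i'}+\sigma/\varepsilon).$$
The variable $Z_{i'}$ is $\mathcal F_i$-measurable for each fixed $i$. Summing over the possible values of $i$ and using (15), we obtain, for the unstable component,
$$\mathbf E\sup_{[t_k,t_{k+1})}\|\tilde\chi\|^p\le C\sum_{i=0}^k\big(2(3\Gamma)^p\varrho^{\,\omega}\big)^{k-i}\big(\mathbf EZ_{i'}^p+\sigma^p\big).$$
By (13) and (14), this implies (9).

In both cases the strategy uses only the protocols of Lemmas 2–4. It therefore keeps at most one packet in each path and removes none. ∎
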